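# A short convergence proof for sorting-free projection onto the top-$k$-sum constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efficient Intersection Point Searching (EIPS) algorithm of Pan and Yan projects a vector in $\mathbb R^n$ onto the top-$k$-sum constraint without sorting it. Their main theorem states that EIPS terminates finitely, with worst-case complexity $O((n+k)n^2)$. We give a simpler, self-contained proof. EIPS intersects two curves, one of which is defined implicitly, and we write that curve as an explicit maximum. This one formula yields the existence of the intersection, the convexity needed by the Newton steps, and the slope bounds needed by the secant steps. The proof covers every input, including ties, and every tolerance, including zero.

## 1 Introduction

Given $\boldsymbol a\in\mathbb R^n$, $k\in\{1,\dots,n\}$ and $r\in\mathbb R$, the top-$k$-sum projection problem is
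$$
\min_{\boldsymbol x\in\mathbb R^n}\ \tfrac12\|\boldsymbol x-\boldsymbol a\|^2\quad\text{subject to}\quad \mathrm T_{(k)}(\boldsymbol x)\le r, \tag{1.1}
$$
where $\mathrm T_{(k)}(\boldsymbol x)$ is the sum of the $k$ largest components of $\boldsymbol x$. It is a basic subproblem in optimization with conditional value-at-risk constraints [4, 8, 9].

Most methods begin by sorting $\boldsymbol a$. After sorting, the grid search of Wu, Ding, Sun and Toh [10] takes $O(k(n-k))$ operations, and the methods of Roth and Cui [9] and Luxenberg et al. [4] take $O(n)$. The root-finding framework of Wu and Ding [11] also treats the sorted problem.

Pan and Yan [6] avoid sorting with EIPS, and theirs is the only analysis of this algorithm that we know. They derive the Karush–Kuhn–Tucker (KKT) conditions, introduce a pair of curves and a relaxed pair, study their shapes in three lemmas, and relate the two pairs in a three-case lemma. Their convergence proof adds a lemma for an inner halving loop, a separate progress argument for each of two Newton loops, and an analysis of three indices for the secant loop.

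Our proof of their theorem [6, Theorem 1] replaces the KKT derivation and the four structural lemmas by one identity, (2.3). Both Newton loops stop because they never reuse an affine piece. The secant loop stops because each iteration sweeps an endpoint over an entry of $\boldsymbol a$. The identity also supplies two points not proved in [6]: the convexity used in the last Newton loop, and a bound on the halving loop that depends on $n$ alone.

Several ingredients are known. The function $\varphi$ below comes from Rockafellar and Uryasev [8] and Ogryczak and Tamir [5]. Identity (2.3) is an analogue of the familiar maximum formula for the threshold in simplex projection. Lemma 4 is the classical finiteness argument for the Newton–Dinkelbach method [2, 7]. The algorithm, and the idea of measuring progress by the entries in its bracket, belong to Pan and Yan.

Section 2 proves the identity and an optimality certificate. Section 3 states EIPS and proves the theorem, and Section 4 concludes.

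**Notation.** An *entry* is a component of $\boldsymbol a$. The sorted entries are $\vec a_1\ge\dots\ge\vec a_n$. We write
$$
T_j=\sum_{i=1}^j\vec a_i,\qquad c=\vec a_{k+1},\qquad m(t)=|\{i:a_i\ge t\}|,\qquad t_+=\max\{t,0\}.
$$
Thus $m(t)>k$ exactly when $t\le c$. Complexity counts exact arithmetic operations and comparisons.

For $k=1$ and $k=n$, EIPS directly returns the projections $\min\{\boldsymbol a,r\boldsymbol 1\}$ and $\boldsymbol a-(T_n-r)_+\boldsymbol 1/n$, respectively, in $O(n)$ operations. We therefore assume $2\le k\le n-1$.

## 2 Optimality conditions analysis

We describe the two curves in Section 2.1 and recover the projection from their intersection in Section 2.2.

### 2.1 An explicit formula

Let
$$
\varphi(t)=kt+\sum_{i=1}^n(a_i-t)_+=\max_{0\le j\le n}\{T_j+(k-j)t\}. \tag{2.1}
$$
The maximum is attained at $j=m(t)$, and the left derivative of $\varphi$ is $k-m(t)$. So $\varphi$ is convex, decreases strictly from $+\infty$ on $(-\infty,c]$, and takes its minimum value $T_k$ on $[c,\vec a_k]$. To the right of $c$, its slopes lie in $[0,k]$.

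The functions called $F_r$, $G_r$ and $D$ in [6] are
$$
F(u)=u-\frac{\varphi(u)-r}{k},\qquad G(u)=\min\{l:\varphi(l)=\varphi(u)\},\qquad D=G-F, \tag{2.2}
$$
and the function $g_r(u,l)$ of [6] is $\varphi(u)-\varphi(l)$. The function $F$ is nondecreasing on $\mathbb R$. We consider $G$ and $D$ on $[c,\infty)$.

**Lemma 1.** *For $u\ge c$,*
$$
G(u)=\max_{k<j\le n}\frac{T_j-\varphi(u)}{j-k}\le c. \tag{2.3}
$$
*Consequently:*

*(a) On an interval with no entry in its interior, $D$ is the maximum of $n-k$ decreasing affine functions.*

*(b) Every secant of $D$ has slope in $[-n,-1/n]$.*

*(c) If $T_k>r$, then $D$ has a unique zero $u^\star$, and $u^\star>c$.*

*Proof.* The point $l=G(u)$ is the unique solution of $\varphi(l)=\varphi(u)$ in $(-\infty,c]$. By (2.1), $T_j+(k-j)l\le\varphi(u)$ for every $j>k$, with equality for $j=m(l)>k$. Solving for $l$ gives (2.3).

On an interval as in (a), $\varphi$ is affine with some slope $s\in[0,k]$. The $j$th term of (2.3), minus $F$, then has slope
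$$
-\Bigl[\frac sk\cdot\frac{k}{j-k}+\Bigl(1-\frac sk\Bigr)\Bigr]. \tag{2.4}
$$
The bracket is a convex combination of $k/(j-k)$ and $1$, so it lies in $[1/n,n]$. This proves (a), and (b) follows because $D$ is continuous. Finally, (c) follows from (b) and $D(c)=(T_k-r)/k>0$. ∎

### 2.2 Recovering the projection

EIPS forms its output from a threshold $u$ by the rule
$$
x_i(u)=\min\{a_i,F(u)\}+(a_i-u)_+ .
$$
The next lemma is the sufficiency part of the KKT conditions in [6, 9, 10]. We need it only to identify the output, not for termination or complexity.

**Lemma 2.** *If $T_k>r$ and $\varphi(F(u))=\varphi(u)$, then $\boldsymbol x(u)$ solves (1.1). In particular, $\boldsymbol x(u^\star)$ does.*

*Proof.* Put $l=F(u)$, $\lambda=u-l>0$, $\boldsymbol x=\boldsymbol x(u)$ and $\boldsymbol y=\boldsymbol a-\boldsymbol x$. The point $\boldsymbol x$ is feasible because
$$
\mathrm T_{(k)}(\boldsymbol x)\le kl+\sum_i(a_i-u)_+=r.
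$$
The numbers $y_i=(a_i-l)_+-(a_i-u)_+$ lie in $[0,\lambda]$, and they sum to $k\lambda$ because $\varphi(l)=\varphi(u)$. Hence $\langle\boldsymbol y,\boldsymbol z\rangle\le\lambda\mathrm T_{(k)}(\boldsymbol z)\le\lambda r$ for every feasible $\boldsymbol z$. Summing $y_i(x_i-l)=\lambda(a_i-u)_+$ gives $\langle\boldsymbol y,\boldsymbol x\rangle=\lambda r$. Thus $\langle\boldsymbol a-\boldsymbol x,\boldsymbol z-\boldsymbol x\rangle\le0$, which characterizes the projection. ∎

## 3 Efficient Intersection Point Searching

Sections 3.1 and 3.2 restate Algorithms 1–3 of [6] in our notation. Section 3.3 contains the convergence proof.

### 3.1 Calculating $G(u)$

Formula (2.3) serves only the analysis. EIPS evaluates $G$ by a variant of Condat's method [1], whose usual correctness argument [1, 3, 6] we include.

> **Algorithm 1 (G-Searching).** Let $H=k-m(u)$, and let $\boldsymbol b$ list the entries below $u$ in any order.
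>
> 1. If $H=0$, return $\max\boldsymbol b$.
> 2. Let $\boldsymbol v$ be an initial segment of $\boldsymbol b$ with $|\boldsymbol v|>H$. Maintain $\rho=(\sum_{b\in\boldsymbol v}b-Hu)/(|\boldsymbol v|-H)$, updating it in $O(1)$ operations whenever $\boldsymbol v$ changes.
> 3. Scan the rest of $\boldsymbol b$, appending each $b>\rho$ to $\boldsymbol v$.
> 4. Scan $\boldsymbol v$, deleting each $b\le\rho$. Repeat until a scan deletes nothing, and return $\rho$.

**Lemma 3.** *For $u\ge c$, Algorithm 1 returns $G(u)$ in $O(n^2)$ operations.*

*Proof.* Every scan in step 4 except the last deletes an element, which gives the cost. If $H=0$, then $u\in(c,\vec a_k]$ and $G(u)=c=\max\boldsymbol b$. Otherwise, we use
$$
(|\boldsymbol v|-H)(u-\rho)=\sum_{b\in\boldsymbol v}(u-b).
$$
If $H>0$ and $|\boldsymbol v|=H+1$, this shows that every $b\in\boldsymbol v$ exceeds $\rho$, so none is deleted. Hence $|\boldsymbol v|>H$ and $\rho\le u$ throughout.

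Let $J$ index the elements of $\boldsymbol v$ together with the entries $a_i\ge u$. The affine function $\ell(t)=kt+\sum_{i\in J}(a_i-t)$ has slope $H-|\boldsymbol v|<0$ and satisfies $\ell\le\varphi$ and $\ell(\rho)=\varphi(u)$. Neither an insertion nor a deletion lowers $\ell$ at the current $\rho$, so $\rho$ never decreases.

At termination, therefore, the entries outside $J$ are at most $\rho$, and those in $J$ are at least $\rho$. Thus $\varphi(\rho)=\ell(\rho)=\varphi(u)$, while $\varphi(t)\ge\ell(t)>\varphi(u)$ for $t<\rho$. ∎

### 3.2 Implementation

The Initialization step either returns the output of EIPS or produces a bracket $(u_L,u_R)$ and a pivot $u_C$.

> **Algorithm 2 (Initialization).** Set $u\gets r/k$ and $p\gets\vec a_1$, and repeat I1–I3.
>
> **I1.** If $F(u)=u$, return $\boldsymbol a$.
>
> **I2.** If $m(u)=k$, compute $\vec a_k=\min\{a_i:a_i\ge u\}$, and return $\boldsymbol x(\vec a_k)$ if $\varphi(F(\vec a_k))=\varphi(\vec a_k)$.
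>
> **I3.** If $m(u)\ge k$, go to I4. Otherwise set $p\gets u$ and $u\gets u-\dfrac{\varphi(u)-r}{k-m(u)}$.
>
> **I4.** Proceed according to the following table.

| $u$ was updated | $\varphi(F(p))>\varphi(p)$ | Action |
|---|---|---|
| no | yes | return $\min\{\boldsymbol a,(r/k)\boldsymbol 1\}$ |
| no | no | bracket $(-\infty,p)$, pivot $p+\frac{m(G(p))-m(p)}{k}D(p)$ |
| yes | yes | bracket $(p,+\infty)$, pivot $p+\frac{k}{2m(p)}D(p)$ |
| yes | no | bracket $(-\infty,p)$, pivot $\max\{p+\frac{k}{2m(p)}D(p),\frac{p+u}2\}$ |

> **Algorithm 3 (EIPS with tolerance $\epsilon\ge0$).** Run Algorithm 2. If it has not returned an output, repeat P1–P6 (the Pivot step) until sent to E1 (the Exact step).
>
> **P1.** While $m(u_C)>k$, set $u_C\gets(u_C+u_R)/2$.
>
> **P2.** If $|D(u_C)|\le\epsilon$, set $u_L\gets u_C$ and go to E1.
>
> **P3.** If $m(u_C)=m(u_L)$:
> - if $D(u_C)>0$, set $u_L\gets u_C$ and $u_C\gets\min\{a_i:a_i>u_C\}$;
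> - then, if $D(u_C)\le0$, go to E1.
>
> **P4.** If the equality in P3 failed and $m(u_C)=m(u_R)$:
> - if $D(u_C)<0$, set $u_R\gets u_C$ and $u_C\gets\max\{a_i:a_i<u_C\}$;
> - then, if $D(u_C)\ge0$, set $u_L\gets u_C$ and go to E1.
>
> **P5.** If $D(u_C)>0$, set $u_L\gets u_C$. Otherwise set $u_R\gets u_C$.
>
> **P6.** Let $u_C$ be the zero of the secant of $D$ through $u_L$ and $u_R$. If one endpoint is infinite, use the values of the other before and after P5.
>
> **E1.** While $|D(u_L)|>\epsilon$, set $u_L\gets u_L-D(u_L)/D'(u_L^+)$.
>
> **E2.** If $m(u_L)=k$, set $u_L\gets\min\{a_i:a_i\ge u_L\}$. Return $\boldsymbol x(u_L)$.

**Remark 3.1.** P5 merges lines 16–22 of [6, Algorithm 3]. Their branches agree because $D(u_C)\ne0$ at that point. We read the printed algorithm with three conventions:

- In P3, $\min\emptyset=+\infty$ and $D(+\infty)=-\infty$.
- P4 may ask for $G(c)$, which is $c$ by (2.2), although [6] considers only $u>c$.
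- The condition "$u_L=+\infty$" in the secant rule of [6] means $u_L=-\infty$.

### 3.3 Convergence analysis of Algorithm 3

One observation handles both Newton loops. Let $f$ be the maximum of finitely many affine functions, called its *pieces*. A *Newton step* from a point $t$ with $f(t)>0$ goes to the zero $t'$ of a nonconstant piece $\ell$ with $\ell(t)=f(t)$.

**Lemma 4.** *We have $f(t')\ge0$, and $f>0$ strictly between $t$ and $t'$. A sequence of Newton steps in one direction never uses a piece twice.*

*Proof.* The first assertion follows from $f\ge\ell$. At $t'$ and beyond, $\ell\le0$, so $\ell$ cannot again equal a positive value of $f$. ∎

**Theorem 1.** *For every input and every $\epsilon\ge0$, Algorithm 3 terminates after at most $n+2k+2$ iterations of its three steps. Its worst-case complexity is $O((n+k)n^2)$. For $\epsilon=0$, it returns the solution of (1.1).*

*Proof.* **Initialization step.** Let $f=\varphi-r$. Since $f(t)\ge kt-r$, we initially have
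$$
f(u)\ge0\quad\text{and}\quad f>0\text{ on }(u,\infty).
$$
I1 tests whether $f(u)=0$, and I3 is a leftward Newton step using the piece $j=m(u)<k$ of (2.1). The piece $j=0$ is never used, because $kt-r\le0$ for $t\le r/k$. By Lemma 4, the displayed property persists, and there are at most $k-1$ updates, hence at most $k$ iterations.

If I1 returns, then $T_k\le\varphi(u)=r$. Otherwise the loop ends with $u\le\vec a_k$ and $f>0$ on $[u,\infty)$, so $T_k=\varphi(\vec a_k)>r$. In that case $u^\star$ exists by Lemma 1(c), and $F(t)<t$ for all $t$.

At I4 we have $p\ge c$. For $l<p$, convexity gives $\varphi(l)>\varphi(p)$ exactly when $l<G(p)$. So the test in the table is $D(p)>0$, that is, $p<u^\star$. Each of the last three rows therefore has $p>c$ and
$$
u_C=p+\theta D(p)\quad\text{for some }0<\theta\le n. \tag{3.1}
$$
Here we used $G(p)\le c<u^\star\le p$ in the second row, and $1\le m(p)<k$ and $u<p$ in the last two. If $D(p)=0$, the Pivot step exits at once through P2.

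**Pivot step.** In the remaining cases, we show that each iteration starts in the following state, as the first one does:

> $(\ast)$ We have $u_L<u^\star<u_R$, and every finite endpoint exceeds $c$. Either both endpoints are finite and $u_L<u_C<u_R$, or exactly one endpoint $p$ is finite and (3.1) holds.

In both alternatives, $u_L<u_C<u_R$. P1 acts only if $u_C\le c$, which forces $u_L=-\infty$. Then (3.1) and Lemma 1(b) give
$$
u_R-u_C\le n|D(u_R)|\le n^2(u_R-u^\star).
$$
Since $u^\star>c$, P1 stops after at most $\lceil2\log_2n\rceil$ halvings, with $\max\{u_L,c\}<u_C<u_R$.

Suppose the iteration does not exit. Then exactly one endpoint moves, strictly toward $u^\star$ and without reaching it. *The closed interval swept by this endpoint contains an entry.* Indeed, if P3 or P4 applies, the endpoint finishes on an entry. If neither applies, its old and new positions have different values of $m$.

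P6 then restores $(\ast)$. With two finite endpoints, $D$ has opposite signs at them, so the secant zero lies strictly between them. With one, Lemma 1(b) gives (3.1).

The swept intervals have nonempty, disjoint interiors, so each entry belongs to at most two of them. At most one starts at $-\infty$. The others lie in $(c,\infty)$, which contains at most $k$ entries. Including the iteration that exits, there are at most $2k+2$ iterations.

**Exact step.** After an exit through P2, E1 does nothing. At an exit through P3, we have $u^\star\in[u_L,u_C]$, and this interval has no entry in its interior. At an exit through P4, the same holds for $[u_C,u_R]$. In either case E1 starts with $c\le u_L\le u^\star$ and no entry in $(u_L,u^\star)$.

By Lemma 1(a), $D$ is a maximum of $n-k$ decreasing pieces on $[u_L,u^\star]$. Its right derivative at a point before $u^\star$ is the slope of a piece attaining the maximum, so E1 takes rightward Newton steps. By Lemma 4, these never pass $u^\star$, and there are at most $n-k$ of them.

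**Overall complexity.** The three counts add up to $n+2k+2$. Each iteration, and the work between the steps, uses $O(1)$ evaluations of $G$ and $O(\log n)$ scans of $\boldsymbol a$. This includes computing $D'(u^+)$, which is (2.4) with $s=k-|\{i:a_i>u\}|$ and $j=m(G(u))$. By Lemma 3, the total cost is $O((n+k)n^2)$.

**Exactness.** Let $\epsilon=0$. I1 returns $\boldsymbol a$ only when it is feasible, and Lemma 2 covers I2. In the first row of the table, $u^\star>\vec a_1$, so $F(u^\star)=r/k$ and the output is $\boldsymbol x(u^\star)$.

Otherwise E1 ends at $u^\star$, and E2 returns $\boldsymbol x(u^\star)$ unless $m(u^\star)=k$. In that case $u^\star\in(c,\vec a_k]$, so
$$
c=G(u^\star)=F(u^\star)\le F(\vec a_k)<\vec a_k.
$$
Hence $\varphi(F(\vec a_k))=T_k=\varphi(\vec a_k)$, and Lemma 2 applies to the output $\boldsymbol x(\vec a_k)$. ∎

## 4 Conclusion

We have reproved the finite termination and $O((n+k)n^2)$ complexity of EIPS from the explicit formula (2.3). The affine pieces of (2.1) bound the two Newton loops, with $j<k$ serving the Initialization step and $j>k$ the Exact step. The slope bounds control the secant steps and the halving loop, and the entries of $\boldsymbol a$ bound the number of pivots. The argument concerns the worst case and does not explain the linear running time observed in [6].
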